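# On the Stability of Conditional Independence Models and their Markov Equivalence to Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A distribution can be compared with a list of conditional independence statements one statement at a time, through conditional mutual informations, or all at once, through its Kullback–Leibler divergence from the model. For an acyclic digraph (ADG) the divergence is at most a constant times the largest information. We prove a converse for arbitrary lists and finite-valued variables. Either the worst-case divergence is at least of the order of the square root of the largest information, or the positive distributions of some ADG model form a connected component of the positive part of the model. Consequently, a list that includes its own consequences admits a continuous estimator with a linear bound if and only if it is Markov equivalent to an ADG. For chain graphs and ancestral graphs no continuity is needed: the bound is linear if the graph is Markov equivalent to an ADG, and no better than a square root otherwise. The square root is attained.

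*Key words:* acyclic directed graph, ancestral graph, chain graph, conditional independence, deviance, Markov equivalence, mutual information, stability

## 1. Introduction

Among the models defined by conditional independence (CI), those of acyclic digraphs (ADGs) are the easiest to fit and to test. This led Andersson *et al.* (1997) to ask when a chain graph $G$ is Markov equivalent to some ADG. Their proposition 4.2 shows that this happens exactly when the moral graph $(G_{\mathrm{cl}(\tau)})^m$ is decomposable for every chain component $\tau$. Criteria for other kinds of graph were given by Sadeghi (2011) and Sonntag & Peña (2015), and criteria for lists of CI statements by Verma & Pearl (1992) and Sadeghi (2017). These results recognize the ADG models. They leave open whether other CI models share the statistical advantages that make the recognition worthwhile.

We consider one such advantage: an ADG model can be checked one statement at a time. Let $\Sigma$ be a list of CI statements and $P$ a distribution of finite-valued variables. Write $\delta(P)$ for the largest conditional mutual information of a statement in $\Sigma$, and $\mathrm{dev}(P)$ for the least Kullback–Leibler divergence from $P$ to a distribution satisfying all of $\Sigma$. If $P$ is the empirical distribution of $N$ observations, then $2N\delta(P)$ is the largest of the separate likelihood ratio statistics, and $2N\,\mathrm{dev}(P)$ is the deviance of the model.

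Always $\delta\le\mathrm{dev}$. For an ADG, also $\mathrm{dev}\le C\delta$, with $C$ depending only on the number of variables. Three questions arise.

1. Which CI models satisfy a linear bound of this kind?
2. If there is no linear bound, how much is lost?
3. What are the answers for the usual classes of graphical models?

Our main result, theorem 4.1, applies to every list $\Sigma$. It states that either $\mathrm{dev}$ can be of order $\sqrt\delta$ or larger as $\delta\to0$, the state spaces being allowed to vary, or the positive distributions of some ADG model form a connected component of the positive part of the model. No graph is given in advance: the ADG, including its acyclicity, is extracted from the inequality.

Theorem 4.2 then answers question 1 for lists that include their consequences and whose positive models are connected. Connectedness is automatic if the bound is achieved by a continuous estimator. In this setting only ADG models have a linear bound, and a uniform bound $o(\sqrt\delta)$ already forces a linear one. Example 4.1 shows that this threshold is sharp. Theorem 4.3 and corollary 4.1 answer question 3 for chain graphs and ancestral graphs, without any assumption of connectedness.

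For a single statement, $\mathrm{dev}=\delta$; see Sutter (2018), and Ibinson *et al.* (2008) for the failure of the quantum analogue. The closest work on several statements concerns approximate implication, that is, bounding one conditional information by others. Kaced & Romashchenko (2013) show that linear bounds can fail for conditional information inequalities. Kenig (2023) obtains positive results for ADGs and negative ones for undirected graphs (UDGs). Here the quantity to be bounded is the distance to a simultaneous exact solution. For the undirected four-cycle, the absence of a bound follows from the existence of Markov distributions that are not limits of positive ones (see Geiger *et al.*, 2006). We know of no earlier converse for general CI models.

Section 3 states a combinatorial identity whose failure forces a square root; its proof is given in the Appendix. Section 4 derives the ADG from this identity.

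## 2. Definitions and notation

Let $V$ be a finite set. A *finite space* is a product $\mathscr X=\times_{\alpha\in V}\mathscr X_\alpha$ of non-empty finite sets. For a distribution $P$ on $\mathscr X$ and $A\subseteq V$, the marginal distribution of $X_A$ is $P_A$. We write $\alpha K$ for $\{\alpha\}\cup K$, and $\mathrm{KL}(P\|Q)=E_P\log(P/Q)$. We use the standard facts that KL is lower semicontinuous, decreases under marginalization, and is at least $\sum(\sqrt P-\sqrt Q)^2$ and at least $\frac12(\sum|P-Q|)^2$ (Pinsker's inequality).

A *statement* $\sigma=(\alpha,\beta\mid K)$ consists of an unordered pair of distinct vertices and a set $K$ containing neither. Its *corners* are $K,\alpha K,\beta K,\alpha\beta K$, and the last of these is its *top*. For a function $\phi$ on the subsets of $V$, put
$$\partial_\sigma\phi=\phi(\alpha\beta K)+\phi(K)-\phi(\alpha K)-\phi(\beta K).$$
Let $I_P(\sigma)$ be the conditional mutual information of $X_\alpha$ and $X_\beta$ given $X_K$. We say that $P$ *satisfies* $\sigma$ if $I_P(\sigma)=0$. By the chain rule, the information of a general relation $A\perp B\mid S$ is a sum of $|A||B|$ such terms, so nothing is lost by considering only statements of this form.

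If $R$ satisfies $\sigma$, then $R_{\alpha\beta K}R_K=R_{\alpha K}R_{\beta K}$. Hence, for $P\ll R$,
$$I_P(\sigma)=\partial_\sigma\phi,\qquad\text{where }\phi(A)=\mathrm{KL}(P_A\|R_A).\tag{2.1}$$

A *structure* is any set $\Sigma$ of statements. On each finite space, its *model* $\mathscr M(\Sigma)$ is the compact set of distributions satisfying all of $\Sigma$, and $\mathscr M^+(\Sigma)$ consists of the strictly positive members. We call $\Sigma$ *closed* if it contains every statement that holds throughout $\mathscr M(\Sigma)$ on all finite spaces. Any structure can be enlarged to a closed one without changing these models.

The product of distributions on $\mathscr X$ and $\mathscr X'$ is regarded as a distribution on $\times_\alpha(\mathscr X_\alpha\times\mathscr X'_\alpha)$. Informations add under products, so products of members of the model belong to the model.

Define
$$\delta(P)=\max_{\sigma\in\Sigma}I_P(\sigma),\qquad \mathrm{dev}(P)=\min_{Q\in\mathscr M(\Sigma)}\mathrm{KL}(P\|Q),\qquad \omega(t)=\sup\{\mathrm{dev}(P):\delta(P)\le t\}.$$
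The supremum extends over all finite spaces, and an empty maximum is $0$.

**Definition 2.1**

A structure is *fragile* if both of the following hold:

(F1) there is $c>0$ such that $\omega(t)\ge c\sqrt t$ for all $0<t\le1$;

(F2) on some one finite space, no inequality $\mathrm{dev}\le C\delta$ is valid.

For an ADG $D$ on $V$, let $\mathrm{pa}(\gamma)$ be the set of parents of $\gamma$, let $\mathrm{cl}(\gamma)=\mathrm{pa}(\gamma)\cup\{\gamma\}$, and let $\mathrm{an}(T)$ consist of $T$ and its ancestors. Two vertices are adjacent in the moral graph $(D_{\mathrm{an}(T)})^m$ when both lie in $\mathrm{cl}(\gamma)$ for some $\gamma\in\mathrm{an}(T)$. Let $\Sigma(D)$ be the set of statements $(\alpha,\beta\mid K)$ such that $K$ separates $\alpha$ and $\beta$ in $(D_{\mathrm{an}(\alpha\beta K)})^m$.

The model $\mathscr M(D):=\mathscr M(\Sigma(D))$ consists of the products $\prod_\gamma q_\gamma(x_\gamma\mid x_{\mathrm{pa}(\gamma)})$ of conditional distributions (Lauritzen *et al.*, 1990). Thus $\mathscr M^+(D)$ is a connected, relatively closed submanifold of the open simplex, of dimension
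$$\sum_\gamma(|\mathscr X_\gamma|-1)\,|\mathscr X_{\mathrm{pa}(\gamma)}|.\tag{2.2}$$

## 3. The exchange identity for a structure

Fix a structure $\Sigma$. An *up-set* is a class $\mathcal F$ of subsets of $V$ that is closed under taking supersets. Its indicator is $1_{\mathcal F}$. The *principal* up-sets are $\langle S\rangle=\{A:S\subseteq A\subseteq V\}$.

**Definition 3.1**

A *signal* for $\mathcal F$ is a pair $(R,f)$, where $R\in\mathscr M(\Sigma)$ on some finite space and $f$ takes the values $\pm1$, such that
$$E_R[f\mid X_A]=1_{\mathcal F}(A)\,f\quad\text{a.s., for every }A\subseteq V.$$
If a signal exists, $\mathcal F$ is *realizable*. A statement *cuts* $\mathcal F$ if its top is the only one of its corners in $\mathcal F$. We call $\mathcal F$ *free* if no statement of $\Sigma$ cuts it. Put $m(\mathcal F)=1$ if $\mathcal F$ is free, and $m(\mathcal F)=0$ otherwise.

Note that $(\alpha,\beta\mid K)$ cuts $\langle S\rangle$ exactly when $\{\alpha,\beta\}\subseteq S\subseteq\alpha\beta K$. In particular, $\langle\emptyset\rangle$ and all $\langle\alpha\rangle$ are free.

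**Lemma 3.1**

(i) *Principal up-sets are realizable, and so is the intersection of two realizable up-sets.*

(ii) *If $\mathcal F$ is realizable and $\sigma\in\Sigma$, then $\partial_\sigma1_{\mathcal F}$ equals $1$ if $\sigma$ cuts $\mathcal F$, and $0$ otherwise.*

(iii) *If $\mathcal F$ and $\mathcal G$ are realizable and $\mathcal F\cap\mathcal G$ is free, then $\mathcal F\cup\mathcal G$ is realizable.*

*Proof.* (i) For $\langle S\rangle$, take the uniform distribution on $\{\pm1\}^V$ and $f=\prod_{\alpha\in S}x_\alpha$. Signals $(R_1,f)$ and $(R_2,g)$ for $\mathcal F$ and $\mathcal G$ give the signal $(R_1\times R_2,fg)$ for $\mathcal F\cap\mathcal G$.

(ii) We may assume that $\emptyset\notin\mathcal F$, so that $E_Rf=0$. The distribution $P=(1+f)R$ has $\mathrm{KL}(P_A\|R_A)=1_{\mathcal F}(A)\log2$. By (2.1),
$$0\le I_P(\sigma)=(\log 2)\,\partial_\sigma1_{\mathcal F}.\tag{3.1}$$
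For any up-set, $\partial_\sigma1_{\mathcal F}$ is an integer not exceeding $1$, with equality exactly when $\sigma$ cuts $\mathcal F$.

(iii) We may assume that neither up-set contains $\emptyset$. Let $R=R_1\times R_2$ and $P=(1+fg)R$. Applying (ii) and (3.1) to $\mathcal F\cap\mathcal G$ gives $P\in\mathscr M(\Sigma)$. Under $P$ we have $f=g$, so $f$ is a function of $X_A$ whenever $A\in\mathcal F\cup\mathcal G$. For any other $A$, $E_P[f\mid X_A]=E_R[f+g\mid X_A]=0$. ∎

A signal is a scheme for sharing one secret bit, and the constructions in (i) and (iii) are those of Benaloh & Leichter (1990). Freeness is what keeps the second construction inside the model.

**Theorem 3.1**

*Suppose that $\Sigma$ is not fragile. If $\mathcal F,\mathcal G,\mathcal H$ are realizable and $\mathcal F\cap\mathcal G$ is free, then*
$$m(\mathcal F\cap\mathcal H)+m(\mathcal G\cap\mathcal H)=m((\mathcal F\cup\mathcal G)\cap\mathcal H)+m(\mathcal F\cap\mathcal G\cap\mathcal H).\tag{3.2}$$

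*Proof.* See Appendix.

*Example 3.1.* Let $V=\{1,2,3\}$, $\mathcal F=\langle2\rangle$, $\mathcal G=\langle3\rangle$, and $\mathcal H=\langle1\rangle$. Then (3.2) fails for each of
$$\{(1,2\mid\emptyset),(1,3\mid\emptyset)\},\qquad\{(1,2\mid\emptyset),(1,2\mid3)\},\qquad\{(1,2\mid3),(1,3\mid2)\}.$$
These structures violate composition, weak transitivity, and intersection, respectively, three rules familiar from Gaussian CI (Lněnička & Matúš, 2007). They are the prototypes of the three cases in the Appendix. The identity also fails for the UDG $1-2-3-4-1$, which obeys all three rules: take $\mathcal H=\langle\{1,4\}\rangle$.

## 4. The Markov equivalence of a structure to an ADG

We begin with the well-known positive result.

**Proposition 4.1**

*If $\Sigma=\Sigma(D)$, then $\hat P=\prod_\gamma P(x_\gamma\mid x_{\mathrm{pa}(\gamma)})$ satisfies $\mathrm{KL}(P\|\hat P)\le\binom{|V|}2\delta(P)$.*

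*Proof.* Conditional distributions given null events may be chosen arbitrarily. Order $V$ so that parents precede their children. The divergence is the sum over $\gamma$ of the information between $\gamma$ and its non-parent predecessors, given $\mathrm{pa}(\gamma)$. The chain rule splits this sum into one term $I_P(\sigma)$, with $\sigma\in\Sigma(D)$, for each non-adjacent pair. ∎

*Example 4.1.* Let $\Sigma=\{(1,3\mid\emptyset),(2,4\mid\emptyset)\}$, the structure of the bidirected four-cycle. Its model is not an ADG model. Indeed, such an ADG could join neither $1,3$ nor $2,4$, so its last vertex would be independent of a non-neighbour given the other two. This fails for the member of the model proportional to $2+x_1x_2x_3x_4$ on $\{\pm1\}^4$.

Nevertheless $\omega(t)\le2t+\sqrt{2t}$. We use a truncation familiar in optimal transport (cf. Altschuler *et al.*, 2017). Put $\mu=P_1P_3$, $\nu=P_2P_4$, and
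$$R=P\min\{1,\ \mu/P_{13},\ \nu/P_{24}\},\qquad Q=R+\frac{(\mu-R_{13})(\nu-R_{24})}{1-\sum R},$$
omitting the last term if $\sum R=1$. Then $Q\ge R$, $Q_{13}=\mu$, and $Q_{24}=\nu$. Hence
$$\mathrm{dev}(P)\le E_P\log^+(P_{13}/\mu)+E_P\log^+(P_{24}/\nu).$$
If $\delta(P)\le t$, the first term is at most $t+\sum(\mu-P_{13})^+\le t+\sqrt{t/2}$, and likewise the second. Also, $P\mapsto Q$ maps the open simplex continuously onto $\mathscr M^+(\Sigma)$, which is therefore connected.

We now turn to the converse. Let $\mathfrak R$ be the smallest collection of up-sets that contains the principal ones, is closed under intersection, and contains $\mathcal F\cup\mathcal G$ whenever $\mathcal F,\mathcal G\in\mathfrak R$ and $\mathcal F\cap\mathcal G$ is free. By lemma 3.1, its members are realizable.

By Möbius inversion there are unique integers $c(A)$ such that $\sum_{A\supseteq S}c(A)=m(\langle S\rangle)$ for all $S$. For any up-set, define
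$$\lambda(\mathcal F)=\sum_{A\in\mathcal F}c(A).$$
In lemmas 4.1–4.4 we assume that $\Sigma$ is not fragile.

**Lemma 4.1**

(i) *$m=\lambda$ on $\mathfrak R$.*

(ii) *$\lambda(\mathcal F)\ge0$ for every up-set $\mathcal F$.*

(iii) *$\lambda(\bigcup_{\alpha\in Z}\langle\alpha\rangle)\ge1$ for every non-empty $Z\subseteq V$.*

*Proof.* (i) Each member of $\mathfrak R$ has an expression in principal up-sets, intersections, and permitted unions. We use induction on the number of unions. If there are none, the up-set is principal. Otherwise it can be written $(\mathcal F\cup\mathcal G)\cap\mathcal H$, with $\mathcal F\cap\mathcal G$ free and possibly $\mathcal H=\langle\emptyset\rangle$. The other three up-sets in (3.2) then have expressions with fewer unions. Since $\lambda$ also satisfies (3.2), the claim follows from theorem 3.1.

(ii) First note that the intersection of two non-free members of $\mathfrak R$ is non-free. Otherwise their union would lie in $\mathfrak R$ and would have $m=\lambda=0+0-1$.

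Now write a non-empty $\mathcal F$ as $\mathcal F_1\cup\dots\cup\mathcal F_k$, with all $\mathcal F_i\in\mathfrak R$ and $k$ minimal. No $\mathcal F_i\cap\mathcal F_j$ with $i\ne j$ is free, since otherwise these two could be merged. By the preceding observation, no intersection of two or more of the $\mathcal F_i$ is free. Inclusion–exclusion and (i) give
$$\lambda(\mathcal F)=\sum_i m(\mathcal F_i)\ge0.$$

(iii) Repeat this argument with $k$ minimal among representations by *free* members of $\mathfrak R$. Merging two free members with free intersection gives a free member, since $1+1-1=1$. Thus $\lambda=k\ge1$. ∎

The function $S\mapsto m(\langle S\rangle)$ plays the role of the characteristic imset of Hemmecke *et al.* (2012). Parts (ii) and (iii) correspond to inequalities used in learning ADGs by integer programming (Jaakkola *et al.*, 2010; Studený & Haws, 2013). The next step is essentially Studený and Haws's description of their integer solutions; we include a short proof.

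**Lemma 4.2**

*There is an ADG $D$ such that, for every up-set $\mathcal F$ with $\emptyset\notin\mathcal F$,*
$$\lambda(\mathcal F)=\#\{\gamma:\mathrm{cl}(\gamma)\in\mathcal F,\ \mathrm{pa}(\gamma)\notin\mathcal F\}.\tag{4.1}$$

*Proof.* Obtain $c'$ from $c$ by subtracting $1$ at $\emptyset$. Then $c'$ has total sum $0$ and a non-negative sum on every up-set. Place $|c'(A)|$ tokens at each $A$, called positive or negative according to the sign of $c'(A)$. The up-set generated by any collection of negative tokens contains at least as many positive tokens. By Hall's marriage theorem, the negative tokens can be matched bijectively to positive tokens at supersets.

Join each matched pair by a chain that adds one vertex at a time. This writes the linear form $\phi\mapsto\sum_A c'(A)\phi(A)$ as a sum of increments $\phi(\gamma B)-\phi(B)$ with $\gamma\notin B$. Taking $\phi=1_{\langle\gamma\rangle}$ shows that each $\gamma$ is added in exactly one increment. Define $\mathrm{pa}(\gamma)$ to be the corresponding set $B$. Then (4.1) holds.

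By lemma 4.1(iii) and (4.1), every non-empty $Z\subseteq V$ contains a vertex with no parent in $Z$. The digraph is therefore acyclic. ∎

**Lemma 4.3**

*For this ADG, $\Sigma\subseteq\Sigma(D)$.*

*Proof.* Call $\gamma$ a *witness* for $\mathcal F$ if $\mathrm{cl}(\gamma)\in\mathcal F$ and $\mathrm{pa}(\gamma)\notin\mathcal F$. By (4.1) and lemma 4.1(i), a member of $\mathfrak R$ that has a witness is free.

Let $\sigma=(\alpha,\beta\mid K)\in\Sigma$ have top $T$. Suppose that a path $\alpha=\alpha_0,\dots,\alpha_r=\beta$ in $(D_{\mathrm{an}(T)})^m$ avoids $K$. For $0\le i<r$ we construct $\mathcal F_i\in\mathfrak R$ such that
$$\{\alpha_i\}\in\mathcal F_i,\qquad\alpha K\in\mathcal F_i,\qquad\beta K\notin\mathcal F_i,\tag{4.2}$$
starting with $\mathcal F_0=\langle\alpha\rangle$.

Given $\mathcal F_i$, choose $\gamma\in\mathrm{an}(T)$ with $\alpha_i,\alpha_{i+1}\in\mathrm{cl}(\gamma)$, and a directed path $\gamma=\gamma_0\to\dots\to\gamma_s\in T$, where $s\ge0$. Put $\mathcal G=\bigcup_j\langle\gamma_j\rangle$. Then $\mathcal G\in\mathfrak R$, because $\gamma_j$ is a witness for the intersection of $\langle\gamma_j\rangle$ with the union of the preceding terms. Furthermore, $\mathcal G$ contains $T$ and $\mathrm{cl}(\gamma)$, and by acyclicity it does not contain $\mathrm{pa}(\gamma)$. Hence $\gamma$ is a witness for both
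$$\mathcal F_i\cap\mathcal G\qquad\text{and}\qquad\mathcal F_i\cap\mathcal G\cap\langle\alpha_{i+1}\rangle,$$
and both are free. The first contains $T$ but not $\beta K$. As $\sigma$ does not cut it, it contains $\alpha K$.

If $i+1<r$, then $\mathcal F_{i+1}=(\mathcal F_i\cap\mathcal G)\cup\langle\alpha_{i+1}\rangle$ belongs to $\mathfrak R$ and satisfies (4.2). If $i+1=r$, the second up-set contains $T$ but neither $\alpha K$ nor $\beta K$. It is then cut by $\sigma$, a contradiction. ∎

**Lemma 4.4**

*On every finite space, $\mathscr M^+(D)$ is a connected component of $\mathscr M^+(\Sigma)$.*

*Proof.* On the open simplex, let $\Phi$ be the smooth map with coordinates
$$\Phi_\sigma(x)=\log\frac{P_{\alpha\beta K}P_K}{P_{\alpha K}P_{\beta K}}(x),\qquad\sigma=(\alpha,\beta\mid K)\in\Sigma,\ x\in\mathscr X.$$
Its zero set is $\mathscr M^+(\Sigma)$, which contains $\mathscr M^+(D)$ by lemma 4.3. Since $I_P(\sigma)=E_P[\Phi_\sigma+e^{-\Phi_\sigma}-1]$, we have $\delta=O(|\Phi|^2)$ for $|\Phi|\le1$.

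We first show that the rank of the Jacobian $J$ of $\Phi$ is locally constant at the points of $\mathscr M^+(D)$. Suppose that this fails at $P_0$, where the rank is $r$. Fix a closed ball about $P_0$ in the open simplex, and $L>0$ such that the first-order Taylor remainder of $\Phi$ there is at most $L|Q-P|^2$. Take a connected neighbourhood of $P_0$ in $\mathscr M^+(D)$ within half the radius. The $(r+1)$th singular value of $J$ is continuous, vanishes at $P_0$, and does not vanish throughout this neighbourhood. It therefore takes there every sufficiently small value $s>0$.

At such a point $P$, choose unit vectors with $Jv=su$ and $J^{\mathsf T}u=sv$. Put $\kappa=1/(8L)$ and $P'=P+\kappa sv$. Then $|\Phi(P')|=O(s^2)$, so $\delta(P')=O(s^4)$. On the other hand, if $s$ is small and $|Q-P'|<\kappa s/2$, then $Q$ lies in the ball and
$$u\cdot\Phi(Q)\ge s\,v\cdot(Q-P)-L|Q-P|^2>\kappa s^2/2-4L\kappa^2s^2=0.$$
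So $Q\notin\mathscr M(\Sigma)$, and Pinsker's inequality gives $\mathrm{dev}(P')\ge\kappa^2s^2/8$. This yields (F1) and (F2), contrary to assumption.

By connectedness the rank is constant on $\mathscr M^+(D)$, and we compute it at the uniform distribution. There $J$ sends a relative perturbation $h$ to the functions $\partial_\sigma(A\mapsto E[h\mid X_A])$. On the usual space of pure $S$-interactions, $E[\,\cdot\mid X_A]$ is multiplication by $1_{\langle S\rangle}(A)$. The kernel of $J$ therefore has dimension
$$\sum_{S\ne\emptyset}m(\langle S\rangle)\prod_{\alpha\in S}(|\mathscr X_\alpha|-1).$$
By (4.1), $m(\langle S\rangle)=\#\{\gamma\in S:S\subseteq\mathrm{cl}(\gamma)\}$, so this sum equals (2.2).

By the implicit function theorem, near each point of $\mathscr M^+(D)$ the zero set of $\Phi$ lies in a manifold of the same dimension as $\mathscr M^+(D)$. Thus $\mathscr M^+(D)$ is open in $\mathscr M^+(\Sigma)$. It is also closed and connected. ∎

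Our main result collects these lemmas.

**Theorem 4.1**

*Let $\Sigma$ be any structure that is not fragile. Then there is an ADG $D$ such that:*

(a) *$\Sigma\subseteq\Sigma(D)$;*

(b) *$\alpha$ and $\beta$ are non-adjacent in $D$ if and only if $\Sigma$ contains some $(\alpha,\beta\mid K)$;*

(c) *on every finite space, $\mathscr M^+(D)$ is the connected component of $\mathscr M^+(\Sigma)$ that contains the uniform distribution.*

*Proof.* Parts (a) and (c) are lemmas 4.3 and 4.4. For (b), apply (4.1) to $\langle\{\alpha,\beta\}\rangle$. ∎

A *continuous estimator* assigns to each finite space a continuous map $P\mapsto\hat P$ from the open simplex to $\mathscr M(\Sigma)$.

**Theorem 4.2**

*Let $\Sigma$ be a closed structure. The following are equivalent:*

(1) *$\Sigma=\Sigma(D)$ for some ADG $D$.*

(1′) *There are a continuous estimator and a constant $C$ such that $\mathrm{KL}(P\|\hat P)\le C\delta(P)$ for all positive $P$ on all finite spaces.*

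(1″) *$\mathscr M^+(\Sigma)$ is connected on every finite space, and $\omega(t)=o(\sqrt t)$ as $t\to0$.*

(1‴) *On every finite space, $\mathscr M^+(\Sigma)$ is connected and $\mathrm{dev}\le C\delta$ for some $C$, which may depend on the space.*

*Proof.* (1) ⇒ (1′) is proposition 4.1.

(1′) ⇒ (1″) and (1‴): The bound shows that $\hat P$ is positive and that $\hat P=P$ on $\mathscr M^+(\Sigma)$. Hence $\mathscr M^+(\Sigma)$ is a continuous image of the open simplex. The inequality $\mathrm{dev}\le C\delta$ extends to non-positive $P$, because $\delta$ is continuous and, by compactness of the model, dev is lower semicontinuous.

(1″) or (1‴) ⇒ (1): In either case $\Sigma$ is not fragile. Theorem 4.1 gives $\Sigma\subseteq\Sigma(D)$ and $\mathscr M^+(\Sigma)=\mathscr M^+(D)$. Let $P\in\mathscr M(\Sigma)$, and take positive distributions $P_n\to P$. Then $\delta(P_n)\to0$, so $\mathrm{dev}(P_n)\to0$. The distributions attaining these minima are positive and converge to $P$. Hence $P\in\mathscr M(D)$. Since $\Sigma$ is closed, $\Sigma(D)\subseteq\Sigma$. ∎

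*Remark 4.1.* Condition (1) is an equality of lists, so it gives Markov equivalence for general probability measures, although the other conditions involve only finite spaces. By example 4.1, $o(\sqrt t)$ cannot be replaced by $O(\sqrt t)$ in (1″); closing the structure of that example can only decrease $\omega$.

*Remark 4.2.* We do not know whether connectedness can be omitted from (1″) for every closed structure. The next theorem omits it for the structures that arise from graphs.

Call $\Sigma$ *locally Gaussian* if every statement outside $\Sigma$ is violated by Gaussian distributions that satisfy $\Sigma$ and have covariance matrices arbitrarily near the identity.

**Theorem 4.3**

*Let $\Sigma$ be locally Gaussian. The following are equivalent:*

(2) *$\Sigma=\Sigma(D)$ for some ADG $D$.*

(2′) *$\omega(t)\le\binom{|V|}2t$ for all $t\ge 0$.*

(2″) *$\Sigma$ is not fragile.*

*Proof.* By proposition 4.1, only (2″) ⇒ (2) needs proof. Take $D$ from theorem 4.1, and choose one statement of $\Sigma$ for each non-adjacent pair. At the identity matrix, the differential of the corresponding partial covariance is that of the $(\alpha,\beta)$ entry. These differentials are independent. Near the identity, the chosen statements therefore define a manifold of dimension $|V|$ plus the number of edges of $D$.

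By theorem 4.1(a), this manifold locally contains the Gaussian model of $D$, a manifold of the same dimension, so the two coincide near the identity. Thus every Gaussian distribution that satisfies $\Sigma$ and has covariance near the identity satisfies $\Sigma(D)$. The hypothesis gives $\Sigma(D)\subseteq\Sigma$. ∎

In the corollary, chain graphs may carry the Lauritzen–Wermuth–Frydenberg (LWF), the alternative (AMP), or the multivariate regression Markov property; see Drton (2009).

**Corollary 4.1**

*Let $\Sigma$ consist of the separation statements of a chain graph or an ancestral graph $G$. If $G$ is Markov equivalent to an ADG, then $\omega(t)\le\binom{|V|}2t$. Otherwise $\Sigma$ is fragile. For an LWF chain graph, the first alternative holds if and only if $(G_{\mathrm{cl}(\tau)})^m$ is decomposable for every chain component $\tau$.*

*Proof.* We check that $\Sigma$ is locally Gaussian. The Gaussian model of an LWF or AMP chain graph contains the identity and is an analytic image of a connected open parameter set. It has a member that satisfies no CI statement other than the separations (Peña, 2011; Levitz *et al.*, 2001). The partial covariance of any other statement is thus an analytic function that is not identically zero, and so it vanishes on no open set of parameters.

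The property of being locally Gaussian is preserved under marginalization and conditioning. The structure of every ancestral graph, and in particular of every multivariate regression chain graph, arises from that of an ADG by these operations (Richardson & Spirtes, 2002). Theorem 4.3 now applies. The last assertion is proposition 4.2 of Andersson *et al.* (1997). ∎

## References

Altschuler, J., Weed, J. & Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Adv. Neural Inf. Process. Syst.* **30**.

Andersson, S. A., Madigan, D. & Perlman, M. D. (1997). On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. *Scand. J. Statist.* **24**, 81–102.

Benaloh, J. & Leichter, J. (1990). Generalized secret sharing and monotone functions. In *Advances in cryptology, CRYPTO '88*, 27–35. Springer.

Drton, M. (2009). Discrete chain graph models. *Bernoulli* **15**, 736–753.

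Geiger, D., Meek, C. & Sturmfels, B. (2006). On the toric algebra of graphical models. *Ann. Statist.* **34**, 1463–1492.

Hemmecke, R., Lindner, S. & Studený, M. (2012). Characteristic imsets for learning Bayesian network structure. *Internat. J. Approx. Reason.* **53**, 1336–1349.

Ibinson, B., Linden, N. & Winter, A. (2008). Robustness of quantum Markov chains. *Comm. Math. Phys.* **277**, 289–304.

Jaakkola, T., Sontag, D., Globerson, A. & Meila, M. (2010). Learning Bayesian network structure using LP relaxations. In *Proc. 13th AISTATS*, 358–365.

Kaced, T. & Romashchenko, A. (2013). Conditional information inequalities for entropic and almost entropic points. *IEEE Trans. Inform. Theory* **59**, 7149–7167.

Kenig, B. (2023). Approximate implication for probabilistic graphical models. arXiv:2310.13942.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. & Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* **20**, 491–505.

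Levitz, M., Perlman, M. D. & Madigan, D. (2001). Separation and completeness properties for AMP chain graph Markov models. *Ann. Statist.* **29**, 1751–1784.

Lněnička, R. & Matúš, F. (2007). On Gaussian conditional independence structures. *Kybernetika* **43**, 327–342.

Peña, J. M. (2011). Faithfulness in chain graphs: the Gaussian case. In *Proc. 14th AISTATS*, 588–599.

Richardson, T. & Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* **30**, 962–1030.

Sadeghi, K. (2011). Markov equivalences for subclasses of loopless mixed graphs. arXiv:1110.4539.

Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. arXiv:1701.08366.

Sonntag, D. & Peña, J. M. (2015). Chain graph interpretations and their relations revisited. *Internat. J. Approx. Reason.* **58**, 39–56.

Studený, M. & Haws, D. (2013). On polyhedral approximations of polytopes for learning Bayesian networks. *J. Algebr. Stat.* **4**, 59–92.

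Sutter, D. (2018). *Approximate quantum Markov chains.* Springer. arXiv:1802.05477.

Verma, T. & Pearl, J. (1992). An algorithm for deciding if a set of observed independencies has a causal explanation. In *Proc. 8th Conference on Uncertainty in Artificial Intelligence*, 323–330.

## Appendix. Proof of theorem 3.1

We need a lower bound on dev that does not depend on the size of the space. Let $\sigma=(\alpha,\beta\mid K)$ have top $T$. A *contrast* for $\sigma$ under $P$ is a function $k$ of $X_T$, taken to be zero off the support of $P_T$, such that
$$E_P[k\mid X_{\alpha K}]=E_P[k\mid X_{\beta K}]=0.$$
Its *value* is $\ell(k)=E_P[k\log P_T]$. If $Q\gg P$ satisfies $\sigma$, then on the support of $P$ the function $\log Q_T$ is the sum of a function of $X_{\alpha K}$ and a function of $X_{\beta K}$. Hence
$$\ell(k)=E_P[k\log(P_T/Q_T)].\tag{A.1}$$

**Lemma A.1**

*Let $k,k'$ be contrasts under $P$ for $\sigma,\sigma'\in\Sigma$, and let $d=\mathrm{dev}(P)$. With $\|\cdot\|_2$ the norm of $L^2(P)$,*
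$$|\ell(k)+\ell(k')|\le2\|k+k'\|_2\sqrt d+2(\|k\|_\infty+\|k'\|_\infty)\,d.$$

*Proof.* The minimum $d$ is finite, since the model contains the uniform distribution. Let $Q$ attain it, and put $\rho=Q_T/P_T$. By (A.1),
$$\ell(k)=E_P[k(\rho-1-\log\rho)]-\sum_xk(x)(Q-P)(x).$$
The function $\rho-1-\log\rho$ is non-negative, and its expectation is at most $\mathrm{KL}(P_T\|Q_T)\le d$. So the first term has absolute value at most $\|k\|_\infty d$.

Add the corresponding equation for $k'$. Writing $z=\sqrt Q-\sqrt P$, we have $Q-P=2z\sqrt P+z^2$ and $\sum z^2\le d$. The Cauchy–Schwarz inequality gives
$$\Big|\sum(k+k')(Q-P)\Big|\le2\|k+k'\|_2\sqrt d+\|k+k'\|_\infty d,$$
which completes the proof. ∎

*Proof of theorem 3.1.* Suppose that (3.2) fails. We show that $\Sigma$ is fragile. Neither $\mathcal F$ nor $\mathcal G$ contains $\emptyset$, since (3.2) is trivial when one contains the other.

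First we classify the possible failures. On the four corners of a statement, the only incomparable pair of up-sets is $\{\alpha K,T\}$ and $\{\beta K,T\}$, with intersection $\{T\}$. As $\mathcal F\cap\mathcal G$ is free, $\mathcal F$ and $\mathcal G$ are comparable on the corners of each $\sigma\in\Sigma$. On these corners, the two up-sets on the right of (3.2) are therefore the two on the left, in some order.

No $\sigma\in\Sigma$ cuts both $\mathcal F\cap\mathcal H$ and $\mathcal G\cap\mathcal H$, since all four terms would then vanish. Give $\sigma$ the *letter* $a$ if it cuts $\mathcal F\cap\mathcal H$, and the letter $b$ if it cuts $\mathcal G\cap\mathcal H$. Call a lettered statement *full* if its top lies in $\mathcal F\cap\mathcal G\cap\mathcal H$, and *partial* otherwise.

Of the two up-sets on the right of (3.2), a partial statement cuts only the first, a full statement cuts only the second, and an unlettered statement cuts neither. So (3.2) says that the number of letters occurring equals the number of kinds, full or partial, occurring. There are three ways for this to fail:

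1. both letters occur, and all lettered statements are partial;
2. only one letter occurs, but both kinds occur;
3. both letters occur, and all lettered statements are full.

Next we construct a family of distributions. Take signals $(R_1,f),(R_2,g),(R_3,h)$ for $\mathcal F,\mathcal G,\mathcal H$, and put
$$R=R_1\times R_2\times R_3,\qquad a=fh,\qquad b=gh.$$
Under $R$, the pair $(a,b)$ is uniform on $\{\pm1\}^2$, and $ab=fg$. For a strictly positive function $p=1+\theta_1a+\theta_2b+\theta_3ab$, let $P=pR$. The density of $P_A$ with respect to $R_A$ is
$$p_A=1+\theta_1a\,1_{\mathcal F\cap\mathcal H}(A)+\theta_2b\,1_{\mathcal G\cap\mathcal H}(A)+\theta_3ab\,1_{\mathcal F\cap\mathcal G}(A).\tag{A.2}$$

Let $e(a),e(b),e(ab)$ be the divergences of the $P$-distributions of these three signs from that of a fair sign. Let $I(\cdot\,;\cdot)$ denote mutual information under $P$. If $\mathcal F\subseteq\mathcal G$ on the corners of $\sigma$, then (A.2) gives, at each corner $A$,
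$$\mathrm{KL}(P_A\|R_A)=e(ab)1_{\mathcal F\cap\mathcal G}(A)+e(b)1_{\mathcal G\cap\mathcal H}(A)+I(ab;b)1_{\mathcal F\cap\mathcal H}(A).$$
The symmetric formula holds if $\mathcal G\subseteq\mathcal F$ there. By (2.1) and lemma 3.1(ii), unlettered statements of $\Sigma$ have information $0$. For the others we obtain:

| Statement | $I_P(\sigma)$ | $p_T$ |
|---|---|---|
| letter $a$, partial | $e(a)$ | $1+\theta_1a$ |
| letter $b$, partial | $e(b)$ | $1+\theta_2b$ |
| letter $a$, full | $I(ab;b)$ | $p$ |
| letter $b$, full | $I(ab;a)$ | $p$ |

If $\sigma$ has letter $a$, then $a/p_T$ is a contrast for $\sigma$ under $P$. Indeed, it is a function of $X_T$, and for $A=\alpha K$ or $\beta K$ we have $E_P[a/p_T\mid X_A]=E_R[a\mid X_A]/p_A=0$. By (A.1) with $Q=R$,
$$\ell(a/p_T)=E_R[a\log p_T].\tag{A.3}$$
The same holds for the letter $b$.

Let $\varepsilon=1/n$, where $n\ge16$. In each case we shall find a distribution and two contrasts such that, with absolute implied constants,
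$$\delta=O(\varepsilon^2),\qquad \ell(k)+\ell(k')\ge\varepsilon/2,\qquad\|k+k'\|_2=O(\sqrt\varepsilon),\qquad\|k\|_\infty+\|k'\|_\infty=O(1).\tag{A.4}$$
Lemma A.1 then gives $\mathrm{dev}\ge c\varepsilon$ for an absolute $c>0$. Since $\omega$ is non-decreasing, (F1) follows. In cases 1 and 2 the space does not depend on $n$, so (F2) follows as well.

*Case 1.* Take
$$p=1+\varepsilon(a-b)+(1-3\varepsilon)ab.$$
Then $\delta(P)=e(a)=e(b)\le\varepsilon^2$. Use one statement of each letter, with
$$k=\frac a{1+\varepsilon a},\qquad k'=-\frac b{1-\varepsilon b}.$$
By (A.3), each has value $\operatorname{artanh}\varepsilon\ge\varepsilon$. Their sum is $O(\varepsilon)$ when $a=b$. It is bounded when $a\ne b$, an event of probability $3\varepsilon/2$. This proves (A.4).

*Case 2.* By symmetry, let the letter be $a$. Put $s=\sqrt\varepsilon$ and
$$p=1+sb+sab.$$
Then $e(a)=0$. The product of the marginal densities of $b$ and $ab$ is $(1+sb)(1+sab)=p+\varepsilon a$, so $I(ab;b)=O(\varepsilon^2)$.

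Use $k=a$ for a partial statement and $k'=-a/p$ for a full one. Then $k+k'=O(s)$ and $\ell(k)=0$. Since $p=1+2sb$ when $a=1$, and $p=1$ when $a=-1$,
$$\ell(k')=-\tfrac14\log(1-4\varepsilon)\ge\varepsilon.$$
This proves (A.4).

*Case 3.* Take
$$p=\begin{cases}(2-\varepsilon)(1+\varepsilon a)&\text{if }a=b,\\ \varepsilon&\text{if }a\ne b.\end{cases}$$
Then $P(a\ne b)=\varepsilon/2$. The sign $b$ has mean $\varepsilon$ given $a=b$, and is fair given $a\ne b$. A mutual information is at most the average divergence of the conditional distributions from any fixed distribution. Choosing the one with mean $\varepsilon$ gives $I(ab;b)=O(\varepsilon^3)$, and likewise for $I(ab;a)$. Hence $\delta(P)=O(\varepsilon^3)$.

Use one statement of each letter. By (A.3), the contrasts $a/p$ and $b/p$ each have value $\frac12\operatorname{artanh}\varepsilon\ge\varepsilon/2$. Their supremum norms are $1/\varepsilon$, and their sum is $O(1)$ because it vanishes when $a\ne b$. Lemma A.1 gives $\varepsilon\le O(\sqrt d)+4d/\varepsilon$. So $\mathrm{dev}(P)$ is at least a positive constant times $\varepsilon^2$, which proves (F2).

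For (F1), take the product of $n$ copies of $P$, for which $\delta=O(n\varepsilon^3)=O(\varepsilon^2)$. Let $a_i,b_i,p_i$ refer to the $i$th copy, and let $Z_i$ be the indicator that $a_j=b_j$ for all $j\ne i$. Define
$$k=\varepsilon\sum_iZ_ia_i/p_i,\qquad k'=\varepsilon\sum_iZ_ib_i/p_i.$$
Both statements are full, so each top determines all the signs $a_i,b_i$. Since the copies are independent and $Z_i$ does not involve the $i$th copy, $k$ and $k'$ are contrasts.

To compute their values, expand the logarithm of the marginal distribution on the top as a sum over copies. The cross terms vanish, because $E_P[a/p]=E_P[b/p]=0$. Thus
$$\ell(k)=\ell(k')=\varepsilon n\,(1-\varepsilon/2)^{n-1}\,\tfrac12\operatorname{artanh}\varepsilon\ge\varepsilon/4.$$

It remains to bound the norms. If $a_i\ne b_i$ for two or more indices, then $k=k'=0$. If this happens for exactly one index, then $k=-k'=\pm1$. If it happens for none, then $k=k'$ is the average of the $n$ variables $a_i/p_i$. Conditionally on this last event, these variables are independent, have mean zero, and are bounded by $1$ in absolute value. Therefore
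$$\|k\|_\infty\le1,\qquad\|k'\|_\infty\le1,\qquad\|k+k'\|_2^2\le4\varepsilon.$$
This proves (A.4) in the last case, and completes the proof of theorem 3.1. ∎
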